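# A SHORT PROOF OF THE STRONG CONVERGENCE CRITERION FOR ASYMPTOTIC INERTIAL SUBGRADIENT EXTRAGRADIENT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng proposed two inertial subgradient extragradient algorithms in a real Hilbert space. They seek a common fixed point of an asymptotically nonexpansive mapping $T$ and a strict pseudocontraction which also solves a variational inequality with a pseudomonotone, Lipschitz and sequentially weakly continuous operator. Suppose that such a point exists, that the parameters satisfy certain control conditions, and that $T^nx_n-T^{n+1}x_n\to0$. Ceng's theorem says that the iterates $x_n$ converge strongly to a distinguished solution if and only if $x_n-x_{n+1}\to0$ and $x_n-y_n\to0$, where $y_n$ is the first projection computed in the $n$th step. We give one short, self-contained proof for both algorithms. It works along a single subsequence, on which one inequality yields both boundedness and the final contradiction.

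**Keywords.** Inertial subgradient extragradient method; Pseudomonotone variational inequality; Asymptotically nonexpansive mapping; Strict pseudocontraction; Strong convergence

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $\mathrm{Fix}(T)$ for the fixed point set of a mapping $T:H\to H$. Such a mapping is *asymptotically nonexpansive* if there are numbers $\theta_n\ge0$ with $\theta_n\to0$ and
$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|\quad\forall x,y\in H,\ n\ge1.$$
For $\zeta\in[0,1)$, a mapping $S:H\to H$ is *$\zeta$-strictly pseudocontractive* if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\zeta\|(I-S)x-(I-S)y\|^2\quad\forall x,y\in H.$$
The variational inequality problem (VIP) for an operator $A$ asks for a point $q\in C$ with
$$\langle Aq,x-q\rangle\ge0\quad\forall x\in C,\tag{1.1}$$
and $\mathrm{VI}(C,A)$ denotes the set of these points.

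Korpelevich's extragradient method [1] for (1.1) projects twice onto $C$ in each iteration. In 2011, Censor, Gibali and Reich [2] showed that a half-space suffices for the second projection. With step size $t>0$, their scheme is
$$\begin{cases}y_n=P_C(x_n-tAx_n),\\ C_n=\{x\in H:\langle x_n-tAx_n-y_n,x-y_n\rangle\le0\},\\ x_{n+1}=P_{C_n}(x_n-tAy_n).\end{cases}\tag{1.2}$$
Kraikaew and Saejung [3] obtained strong convergence by adding a Halpern step. Thong and Hieu [4] combined (1.2) with inertia, a line search and a fixed point constraint. Vuong [5] proved weak convergence of the extragradient method for pseudomonotone, Lipschitz and sequentially weakly continuous operators.

Ceng and Yuan [6] treated pseudomonotone VIPs constrained by finitely many nonexpansive mappings and a strict pseudocontraction. In 2020, Ceng [7] introduced two algorithms for the constraint $\mathrm{Fix}(T)\cap\mathrm{Fix}(S)$, with $T$ and $S$ as above, and characterized their strong convergence [7, Theorems 3.1 and 3.2]. The proof in [7] is the only one known to us. It uses eight preliminary lemmas, proves three more, and then takes four steps: boundedness by induction, a residual estimate, a recursion for the squared error, and an application of Xu's lemma on recursive inequalities (see [8]). The first three steps are carried out separately for each algorithm.

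We prove both theorems at once, under slightly weaker hypotheses. If the error does not tend to zero, then along some subsequence it stays away from zero and hardly decreases in one step. Inspecting that one step gives inequality (3.9) below. By the Cauchy–Schwarz inequality, (3.9) makes the subsequence bounded. On passing to a weak limit, (3.9) contradicts the variational inequality that defines the target point.

The idea of examining indices at which the error fails to decrease comes from Maingé [9] and from Saejung and Yotkaew [10]. Another known way to shorten proofs of this kind is to reduce them to a theorem on Halpern's iteration, as in Aoyama and Kimura [11] and Aoyama [12]. We use no such theorem. Only basic Hilbert space facts and Banach's contraction principle are taken without proof.

Section 2 contains four elementary lemmas. Section 3 states the algorithms, proves the theorem and compares the proof with earlier ones. Section 4 applies the algorithms to an example.

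## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. An operator $A$ is called

(i) *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$;

(ii) *pseudomonotone on $C$* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for $x,y\in C$;

(iii) *sequentially weakly continuous on $C$* if $Ax_n\rightharpoonup Ax$ whenever $\{x_n\}\subset C$ and $x_n\rightharpoonup x$.

The projection onto a nonempty closed convex set $K$ is nonexpansive, and for $y\in K$ (see [13])
$$y=P_Kx\iff\langle x-y,z-y\rangle\le0\quad\forall z\in K.\tag{2.1}$$

The facts in the first three lemmas are known. We prove them so that the whole argument can be checked here.

**Lemma 2.1** (cf. [14, 15]).

(i) If $S$ is $\zeta$-strictly pseudocontractive and $\lambda\in[\zeta,1)$, then $S_\lambda:=\lambda I+(1-\lambda)S$ is nonexpansive and $\mathrm{Fix}(S_\lambda)=\mathrm{Fix}(S)$.

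(ii) Let $F:H\to H$ be $\eta$-strongly monotone and $\kappa$-Lipschitz, let $0<\rho<2\eta/\kappa^2$, and put $\tau:=1-\sqrt{1-\rho(2\eta-\rho\kappa^2)}$. Then $I-\alpha\rho F$ is $(1-\alpha\tau)$-Lipschitz for $\alpha\in[0,1]$.

*Proof.* (i) The fixed points agree because $I-S_\lambda=(1-\lambda)(I-S)$. With $a=x-y$ and $b=Sx-Sy$,
$$\|\lambda a+(1-\lambda)b\|^2=\lambda\|a\|^2+(1-\lambda)\big(\|b\|^2-\lambda\|a-b\|^2\big)\le\|a\|^2.$$

(ii) Expanding the square shows that $I-\rho F$ is Lipschitz with constant $\sqrt{1-2\rho\eta+\rho^2\kappa^2}=1-\tau$. Now write $I-\alpha\rho F=(1-\alpha)I+\alpha(I-\rho F)$. □

**Lemma 2.2** (cf. [16, 17, 18]). Let $T:H\to H$ be asymptotically nonexpansive.

(i) $\mathrm{Fix}(T)$ is closed and convex.

(ii) If $x_n\rightharpoonup q$ and $x_n-Tx_n\to0$, then $Tq=q$.

*Proof.* For $q\in H$ put $h_m=q-T^mq$. If $h_m\to0$, then $Tq=\lim_m T^{m+1}q=q$. For every $x\in H$,
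$$\begin{aligned}\|h_m\|^2+2\langle x-q,h_m\rangle&=\|x-T^mq\|^2-\|x-q\|^2\\&\le\big(\|x-T^mx\|+(1+\theta_m)\|x-q\|\big)^2-\|x-q\|^2.\end{aligned}\tag{2.2}$$

(i) Closedness follows from continuity. Let $q=ta+(1-t)b$ with $a,b\in\mathrm{Fix}(T)$ and $t\in[0,1]$. Average (2.2) for $x=a$ and $x=b$ with weights $t$ and $1-t$. The inner products cancel, and $\|h_m\|^2\le\theta_m(2+\theta_m)\|a-b\|^2\to0$.

(ii) For fixed $m$ we have $x_n-T^mx_n\to0$, since $T$ is Lipschitz. Put $x=x_n$ in (2.2) and let $n\to\infty$. This gives $\|h_m\|^2\le\theta_m(2+\theta_m)\sup_n\|x_n-q\|^2$, so $h_m\to0$. □

Part (i) of the next lemma is the pseudomonotone form of Minty's argument [19, 20]. Part (ii) is the limit passage needed in [5, 7], and we obtain it from the same test point.

**Lemma 2.3.** Let $A$ be pseudomonotone and sequentially weakly continuous on $C$.

(i) $\mathrm{VI}(C,A)$ is closed and convex.

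(ii) If $\{y_n\}\subset C$, $y_n\rightharpoonup q$ and $\liminf_n\langle Ay_n,x-y_n\rangle\ge0$ for all $x\in C$, then $q\in\mathrm{VI}(C,A)$.

*Proof.* Let $q\in C\setminus\mathrm{VI}(C,A)$, and choose $x\in C$ with $\langle Aq,x-q\rangle<0$. For small $t\in(0,1)$, the point $v=q+t(x-q)\in C$ satisfies $\langle Av,x-q\rangle<0$ by weak continuity. Thus
$$\langle Av,q-v\rangle>0\quad\text{and}\quad\langle Aq,x-v\rangle<0.\tag{2.3}$$

(i) The closed convex set $\{q\in C:\langle Av,q-v\rangle\le0\ \forall v\in C\}$ contains every solution by pseudomonotonicity. By (2.3) it contains no other point.

(ii) Since $C$ is weakly closed, $q\in C$. If $q$ is not a solution, take $x$ and $v$ as in (2.3). For large $n$ we have $\langle Av,y_n-v\rangle>0$, and so $\langle Ay_n,y_n-v\rangle\ge0$. Hence
$$\langle Ay_n,x-y_n\rangle\le\langle Ay_n,x-v\rangle\to\langle Aq,x-v\rangle<0,$$
contrary to the hypothesis. □

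The last lemma is a variant of the subsequence selections in [9, 10]. It assumes neither boundedness nor a recursive inequality.

**Lemma 2.4.** Let $d_n\ge0$, $\alpha_n>0$ and $\sum_n\alpha_n=\infty$. If $d_n\not\to0$, then there are $\varepsilon>0$ and an infinite set $J$ of indices such that
$$d_{n+1}\ge\varepsilon\quad\forall n\in J,\qquad\lim_{n\to\infty,\ n\in J}\frac{\max\{d_n-d_{n+1},0\}}{\alpha_n}=0.$$

*Proof.* Choose $\varepsilon>0$ with $d_n\ge\varepsilon$ infinitely often. If also $d_n<\varepsilon$ infinitely often, take $J=\{n:d_n<\varepsilon\le d_{n+1}\}$. Otherwise $d_n\ge\varepsilon$ eventually, and it suffices that the displayed quotient have lower limit zero. If it did not, then $d_n-d_{n+1}\ge c\alpha_n$ for some $c>0$ and all large $n$, which would force $d_n\to-\infty$. □

## 3. Main results

The following hypotheses are in force in this section.

- $T:H\to H$ is asymptotically nonexpansive with sequence $\{\theta_n\}$, and $S:H\to H$ is $\zeta$-strictly pseudocontractive.
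- $A:H\to H$ is $L$-Lipschitz, and it is pseudomonotone and sequentially weakly continuous on $C$.
- $\Omega:=\mathrm{Fix}(T)\cap\mathrm{Fix}(S)\cap\mathrm{VI}(C,A)$ is nonempty.
- $F,\rho,\tau$ are as in Lemma 2.1(ii), and $f:H\to H$ is $\delta$-Lipschitz with $0\le\delta<\tau$.

The parameters $\sigma_n\in[0,1]$ and $\alpha_n,\beta_n,\gamma_n,\delta_n\in(0,1)$ satisfy

(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(ii) $\sup_n\sigma_n/\alpha_n<\infty$ and $\theta_n/\alpha_n\to0$;

(iii) $\beta_n+\gamma_n+\delta_n=1$ and $(\gamma_n+\delta_n)\zeta\le\gamma_n$;

(iv) $\liminf_n\delta_n>0$.

**Algorithm 3.1** (see [7]). **Initialization:** Fix $\gamma>0$, $l,\mu\in(0,1)$ and $x_0,x_1\in H$.

**Iterative Steps:** For $n\ge1$, do the following.

Step 1. Put $w_n=T^nx_n+\sigma_n(T^nx_n-T^nx_{n-1})$. Let $\tau_n$ be the largest number in $\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y_n=P_C(w_n-\tau_nAw_n)$ satisfies
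$$\tau_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|.\tag{3.1}$$

Step 2. With $C_n=\{x\in H:\langle w_n-\tau_nAw_n-y_n,x-y_n\rangle\le0\}$, put
$$u_n=P_{C_n}(w_n-\tau_nAy_n),\qquad z_n=\alpha_nf(x_n)+(I-\alpha_n\rho F)T^nu_n.$$

Step 3. Choose $v_n\in\{x_n,w_n\}$ and put
$$x_{n+1}=\beta_nv_n+\gamma_nz_n+\delta_nSz_n.\tag{3.2}$$

Always choosing $v_n=x_n$ gives [7, Algorithm 3.1], and always choosing $v_n=w_n$ gives [7, Algorithm 3.2]. Every trial step not exceeding $\mu/L$ passes the test (3.1). So $\tau_n$ exists and $\tau_n\ge\min\{\gamma,\mu l/L\}$.

We need the standard subgradient extragradient estimate.

**Lemma 3.1** (cf. [2, 4]). For $p\in\mathrm{VI}(C,A)$ and $n\ge1$,
$$\|u_n-p\|^2+(1-\mu)\big(\|w_n-y_n\|^2+\|u_n-y_n\|^2\big)\le\|w_n-p\|^2.\tag{3.3}$$

*Proof.* By (2.1), $p\in C\subset C_n$. Using in turn (2.1), the inclusion $u_n\in C_n$ and pseudomonotonicity, we get
$$\langle w_n-\tau_nAy_n-u_n,p-u_n\rangle\le0,\quad\langle w_n-\tau_nAw_n-y_n,u_n-y_n\rangle\le0,\quad\tau_n\langle Ay_n,p-y_n\rangle\le0.$$
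Adding these and applying (3.1) gives
$$\begin{aligned}2\langle w_n-u_n,p-u_n\rangle+2\langle w_n-y_n,u_n-y_n\rangle&\le2\tau_n\langle Aw_n-Ay_n,u_n-y_n\rangle\\&\le\mu\big(\|w_n-y_n\|^2+\|u_n-y_n\|^2\big).\end{aligned}$$
The left side equals $\|u_n-p\|^2-\|w_n-p\|^2+\|w_n-y_n\|^2+\|u_n-y_n\|^2$. □

**Theorem 3.1.** Under the hypotheses of this section, exactly one point $x^*\in\Omega$ satisfies
$$\langle(\rho F-f)x^*,p-x^*\rangle\ge0\quad\forall p\in\Omega.\tag{3.4}$$
If $\{x_n\}$ is generated by Algorithm 3.1 and $T^nx_n-T^{n+1}x_n\to0$, then
$$x_n\to x^*\iff\begin{cases}x_n-x_{n+1}\to0,\\x_n-y_n\to0.\end{cases}$$

*Proof.* The set $\Omega$ is closed and convex by Lemma 2.2(i), applied to $T$ and $S_\zeta$, and by Lemma 2.3(i). By (2.1), the solutions of (3.4) are the fixed points of $P_\Omega(f+I-\rho F)$. This mapping is a contraction with constant $\delta+1-\tau<1$, so $x^*$ exists and is unique.

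Put $d_n=\|x_n-x^*\|$ and $g=(f-\rho F)x^*$. The definition of $w_n$ gives
$$\|w_n-x^*\|\le(1+\theta_n)\big(d_n+\sigma_n\|x_n-x_{n-1}\|\big).\tag{3.5}$$
If $x_n\to x^*$, then $x_n-x_{n+1}\to0$, and $w_n\to x^*$ by (3.5). Then $w_n-y_n\to0$ by (3.3), so $x_n-y_n\to0$. This proves necessity.

For sufficiency, let $x_n-x_{n+1}\to0$ and $x_n-y_n\to0$, and suppose that $d_n\not\to0$. Take $\varepsilon$ and $J$ from Lemma 2.4. *From now on $n$ is a sufficiently large element of $J$, and all limits and $o$-symbols refer to $n\to\infty$ in $J$.* Since $|d_n-d_{n+1}|\le\|x_n-x_{n+1}\|\to0$, we have $d_n\ge\varepsilon/2$. Any term $o(\alpha_n)$ can therefore be written as $o(\alpha_n)d_n$. In particular, $d_{n+1}\ge(1-o(\alpha_n))d_n$.

**Step 1.** We derive the key inequality. By (ii), both $\theta_n$ and $\sigma_n\|x_n-x_{n-1}\|$ are $o(\alpha_n)$. So (3.3) and (3.5) give
$$\|u_n-x^*\|\le\|w_n-x^*\|\le(1+o(\alpha_n))d_n.\tag{3.6}$$
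By (iii), $x_{n+1}=\beta_nv_n+(1-\beta_n)S_{\lambda_n}z_n$ with $\lambda_n=\gamma_n/(\gamma_n+\delta_n)\in[\zeta,1)$. For either choice of $v_n$, Lemma 2.1(i) and (3.6) yield
$$(1-o(\alpha_n))d_n\le d_{n+1}\le\beta_n(1+o(\alpha_n))d_n+(1-\beta_n)\|z_n-x^*\|.$$
As $1-\beta_n\ge\delta_n$ is bounded away from zero, it follows that
$$\|z_n-x^*\|\ge(1-o(\alpha_n))d_n>0.\tag{3.7}$$
Let $e_n=(z_n-x^*)/\|z_n-x^*\|$, and take the inner product of $e_n$ with
$$z_n-x^*=\alpha_n\big(f(x_n)-f(x^*)\big)+\big[(I-\alpha_n\rho F)T^nu_n-(I-\alpha_n\rho F)x^*\big]+\alpha_ng.$$
By Lemma 2.1(ii),
$$\|z_n-x^*\|\le\alpha_n\delta d_n+(1-\alpha_n\tau)(1+\theta_n)\|u_n-x^*\|+\alpha_n\langle g,e_n\rangle.\tag{3.8}$$
By (3.6), the right side is at most $\big(1-(\tau-\delta)\alpha_n+o(\alpha_n)\big)d_n+\alpha_n\langle g,e_n\rangle$. Comparing with (3.7) and dividing by $\alpha_n$, we obtain
$$\big(\tau-\delta-o(1)\big)\,d_n\le\langle g,e_n\rangle.\tag{3.9}$$

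**Step 2.** We show that the residuals vanish along $J$. Since $\langle g,e_n\rangle\le\|g\|$, inequality (3.9) shows that $x_n$ is bounded on $J$. By (3.6), so are $w_n$ and $u_n$, and hence also $f(x_n)$ and $FT^nu_n$. Now (3.7), (3.8) and (3.6) give
$$d_n-o(1)\le\|u_n-x^*\|\le\|w_n-x^*\|\le d_n+o(1).$$
Thus $w_n-y_n\to0$ and $u_n-y_n\to0$ by (3.3). Writing $a_n\approx b_n$ for $a_n-b_n\to0$, we have
$$x_{n+1}\approx x_n\approx y_n\approx u_n\approx w_n\approx T^nx_n\approx T^nu_n\approx z_n.\tag{3.10}$$
The first two relations are assumed, and the next two were just proved. The last three follow from
$$\begin{gathered}\|w_n-T^nx_n\|\le(1+\theta_n)\|x_n-x_{n-1}\|,\qquad\|T^nx_n-T^nu_n\|\le(1+\theta_n)\|x_n-u_n\|,\\ z_n-T^nu_n=\alpha_n\big(f(x_n)-\rho FT^nu_n\big).\end{gathered}$$
By (3.10) and the assumption $T^nx_n-T^{n+1}x_n\to0$,
$$\|x_n-Tx_n\|\le(2+\theta_1)\|x_n-T^nx_n\|+\|T^nx_n-T^{n+1}x_n\|\to0.$$
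By (3.2), (3.10) and (iv),
$$Sz_n-z_n=\delta_n^{-1}\big[(x_{n+1}-z_n)-\beta_n(v_n-z_n)\big]\to0.$$
Finally, each $x\in C$ lies in $C_n$. So (3.1) and $\inf_n\tau_n>0$ give
$$\langle Ay_n,x-y_n\rangle\ge\Big\langle\frac{w_n-y_n}{\tau_n}+Ay_n-Aw_n,\,x-y_n\Big\rangle\ge-\frac{1+\mu}{\tau_n}\|w_n-y_n\|\,\|x-y_n\|\to0.$$

**Step 3.** We reach a contradiction. Shrink $J$ so that $x_n\rightharpoonup q$ for some $q\in H$. Then $y_n\rightharpoonup q$ and $z_n\rightharpoonup q$ by (3.10). In view of Step 2, Lemma 2.2(ii) applies to $T$ and to $S_\zeta$, and Lemma 2.3(ii) applies to $A$. Hence $q\in\Omega$. Multiplying (3.9) by $\|z_n-x^*\|$ and using (3.7) and $d_n\ge\varepsilon/2$, we find
$$\langle g,q-x^*\rangle=\lim\,\langle g,z_n-x^*\rangle\ge(\tau-\delta)\frac{\varepsilon^2}{4}>0.$$
This contradicts (3.4) with $p=q$. Therefore the whole sequence $\{x_n\}$ converges strongly to $x^*$. □

**Remark 3.1.** The result and its proof relate to earlier work as follows.

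(i) Theorem 3.1 contains [7, Theorems 3.1 and 3.2]. Those theorems also assume $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$ and pseudomonotonicity of $A$ on all of $H$. The upper bound on $\beta_n$ follows from condition (iv), the lower bound is not needed, and pseudomonotonicity on $C$ suffices.

(ii) In [7], each algorithm requires an induction for boundedness, two estimates of $\|x_{n+1}-x^*\|^2$ and Xu's lemma. Here Lemma 2.4 and the single computation (3.6)–(3.9) replace all of these, for both algorithms.

(iii) The techniques of [9, 10] are usually applied after boundedness and a recursion for the squared error have been established. We select the subsequence first. Because the decrease along it is at most $o(\alpha_n)$, we may divide by $\alpha_n$, and neither preparation is needed.

(iv) To show that weak limits solve the VIP, [7] uses the device of [5]. It perturbs the test point by $\varepsilon_kAy_{m_k}/\|Ay_{m_k}\|^2$ along an auxiliary sequence of indices, and must treat the vanishing of $A$ separately. Lemma 2.3(ii) uses one fixed test point $v\in C$ and has no exceptional case.

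(v) Two demiclosedness principles are quoted in [7], one of them a Banach space theorem from [17]. Here inequality (2.2) supplies both, as well as the convexity of the two fixed point sets.

## 4. Applications

We apply both versions of Algorithm 3.1 to an example on the real line. It shows that the condition $x_n-y_n\to0$ cannot be deleted from Theorem 3.1.

Let $H=C=\mathbf R$, $A=0$, $Tx=|x|$, $Sx=-3x$, $f\equiv1$, $F=I$ and $\rho=1$. Then we may take $\theta_n=0$, $\zeta=\frac12$, $\delta=0$ and $\tau=1$, and we have $\Omega=\{0\}$. Choose $\alpha_n=\frac1{n+1}$, $\sigma_n=0$ and $\beta_n=\gamma_n=\delta_n=\frac13$. All hypotheses of Section 3 hold, and $T^{n+1}=T^n$ for $n\ge1$. The iteration becomes
$$\begin{cases}w_n=y_n=u_n=|x_n|,\\ z_n=\alpha_n+(1-\alpha_n)|x_n|,\\ x_{n+1}=\frac13(v_n-2z_n).\end{cases}\tag{4.1}$$

If $v_n=w_n$ for all $n$, then $|x_{n+1}|\le\frac13(|x_n|+2\alpha_n)$. So $x_n\to0$ from every starting point, and both conditions of the criterion hold.

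If $v_n=x_n$ for all $n$ and $x_0=x_1=-1$, then $x_n=-1$ and $y_n=z_n=1$ for all $n$. Thus $x_n-x_{n+1}=0$, but $x_n-y_n=-2$ and $\{x_n\}$ does not converge to $x^*=0$.
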